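# The Exact Worst Case of Greedy Scheduling in a Two-User Downlink with Ordered Three-State Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the downlink model of Murugesan and Schniter. Two users have independent, statistically identical three-state Markov channels with ordered transition probabilities, and only the scheduled user reports its state. We prove that the greedy policy always earns at least $(2+\sqrt2)/4\approx0.8536$ of the genie-aided long-run sum reward. We then construct systems in which its share of the true sum reward capacity approaches this constant. The constant is therefore the exact worst-case ratio against both benchmarks, and it is so within each of the two system types of the model. In the type I examples, no scheduler that uses a fixed one-bit summary of the feedback does better than the greedy policy. If the single ordering assumption $p_{32}\le p_{12}$ is removed, the ratio can approach $11/14$.

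## 1 Introduction

When fading channels have memory, feedback from a scheduled user helps the base station decide whom to serve next. For identical, positively correlated two-state channels, it is optimal to serve the user with the largest expected immediate reward [1, 2, 3]. With two users, this greedy policy even matches a *genie-aided* system, in which both channel states are revealed at the end of every slot [3].

Murugesan and Schniter [4] took the two-user problem to three states. They divided the systems into two types, described the greedy policy for each type, and bounded the sum reward capacity. They also proved greedy optimality within a restricted class of policies for a special family of transition matrices. Later work gives other sufficient conditions for optimality with multi-state channels [5, 6]; see [7] for a survey. It is noted in [8] that greedy optimality fails in general once a third state is added. Constant-factor guarantees for other policies are known in related restless bandit models [9].

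These results leave open how much the greedy policy can lose in the model of [4]. A ratio of $1/2$ is immediate, since the greedy policy earns at least the steady state mean and the genie earns at most twice that mean. We know of no better earlier guarantee for the whole model. We show that the exact ratio is $(2+\sqrt2)/4$.

The reciprocal of this number, $4-2\sqrt2$, is the Hill–Kertz constant in the prophet inequality for two i.i.d. variables [10], and the steady state distributions in our examples have the same form as the extremal distributions there. That inequality does not give our guarantee, because the scheduler's beliefs depend on its earlier decisions. Most of our work goes into controlling this dependence.

Section 2 states the model and Section 3 describes the beliefs that arise under the greedy policy. Section 4 measures the loss against the genie-aided system. The guarantee is proved in Section 5 and the matching examples are given in Section 6. Section 7 concludes, and the longer proofs are in the appendices.

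## 2 Problem Setup

### 2.1 Channel Model

The two channels are independent copies of an irreducible Markov chain on $\{1,2,3\}$, started in steady state. Its transition matrix $P=(p_{ij})$ satisfies the ordering assumptions of [4]:

$$p_{11}\ge p_{21}\ge p_{31},\qquad p_{22}\ge p_{12}\ge p_{32},\qquad p_{33}\ge p_{23}\ge p_{13}.\tag{1}$$

Irreducibility forces $p_{12}>0$, so $p_{22}>0$ and the chain is aperiodic. Let $\pi$ be the steady state vector and $\mathbf e_j$ the $j$th unit row vector. Throughout,

$$u=\pi_2,\qquad v=1-\pi_2,\qquad \lambda=p_{22}-p_{12}\in[0,1),\qquad p=u+v\lambda .$$

For probability vectors, write $y\preceq y'$ if $y_1\ge y'_1$ and $y_3\le y'_3$. This is the usual stochastic order. By the first and third groups of inequalities in (1), $y\preceq y'$ implies $yP\preceq y'P$.

### 2.2 Formal Problem Definition

*Actions and feedback*: One user is scheduled in each slot $n=1,2,\ldots$. Let $X_n$ be its state and $Y_n$ the state of the waiting user. At the end of the slot the scheduler receives feedback $F_i$, where $i=X_n$. It then either *keeps* the user or *switches*.

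*Belief vector*: $y(n)$ is the conditional distribution of $Y_n$ given the scheduler's history through slot $n$.

*Reward structure*: Scheduling a user in state $i$ earns $\alpha_i$, where $0\le\alpha_1\le\alpha_2\le\alpha_3$ and $\alpha_3>0$. A user now in state $i$ has expected reward $r_i=(P\alpha)_i$ in the next slot. Put $a=r_3-r_2$ and $b=r_2-r_1$. Both are nonnegative, since

$$\begin{aligned}a&=(\alpha_2-\alpha_1)(p_{21}-p_{31})+(\alpha_3-\alpha_2)(p_{33}-p_{23}),\\ b&=(\alpha_2-\alpha_1)(p_{11}-p_{21})+(\alpha_3-\alpha_2)(p_{23}-p_{13}).\end{aligned}\tag{2}$$

A *system* is a pair $(P,\alpha)$ satisfying the above assumptions.

*Performance metric*: The sum reward of a policy is $\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\mathrm E[\alpha_{X_n}]$. The capacity $C$ is its supremum over all policies.

## 3 Structure of the Greedy Policy

The greedy policy compares $r_{X_n}$ with $y(n)r$. We break ties as in [4, Propositions 5 and 6], which gives the following rule:

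- After $F_3$, keep.
- After $F_1$, switch.
- After $F_2$, keep if and only if $ay_3\le by_1$, where $y=y(n)$.

Let $\hat\eta$ be its sum reward. As in [4], a system is of *type I* if $r_2\ge\pi\alpha$, or equivalently $a\pi_3\le b\pi_1$. Otherwise it is of *type II*.

We say that the waiting user has *record* $(j,l)$ if its last feedback was $F_j$, sent $l\ge1$ slots ago. Its belief vector is then $\mathbf e_jP^l$. Under the greedy policy, $j\in\{1,2\}$. A user that has never been scheduled has belief $\pi$ and is given the record $(1,\infty)$, with the convention $\lambda^\infty=0$.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *The vectors $y^{(l)}=\mathbf e_1P^l$ increase to $\pi$ in the order $\preceq$, and $y^{(l)}_2\ge u(1-\lambda^l)$. For $l\ge1$, the ratio $y^{(l)}_3/(1-\lambda^l)$ is nondecreasing with limit $\pi_3$.*

In particular, the greedy policy never switches after $F_2$ in a type I system. This is the round robin structure found in [4].

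**Lemma 2.** *Let $y=\mathbf e_2P^l$ with $l\ge1$.*

*(a) If $\pi_1p_{23}\le\pi_3p_{21}$, then $y_2\ge u+v\lambda^l$.*

*(b) If $\pi_1p_{23}>\pi_3p_{21}$, then $y_1\le\pi_1$ and $y_2\ge u^2/\big((1-\pi_1)(1-\pi_3)\big)$.*

*(c) In both cases $p_{22}\ge p$. If $u\ge1/3$, then also $p\,\big(1-(P^2)_{22}\big)\le p_{22}\,v(1-\lambda^2)$.*

## 4 Comparison with the Genie-Aided System

The genie-aided scheduler serves the user whose previous state was better. Its sum reward is the upper bound on $C$ given in [4, Proposition 9]:

$$S_{UB}=r_1+b(1-\pi_1^2)+a\pi_3(2-\pi_3).\tag{3}$$

Write $L=S_{UB}-\hat\eta$ for the loss of the greedy policy. Scheduling does not affect the channels, so under every policy

$$\Pr(X_n=i,Y_n=j)+\Pr(X_n=j,Y_n=i)=2\pi_i\pi_j.\tag{4}$$

**Lemma 3.** *Suppose a policy keeps after $F_3$ and switches after $F_1$. Its expected reward in slot $n+1$ falls short of $S_{UB}$ by exactly*

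$$a\Pr(X_n=2,Y_n=3,\text{ keep})+b\Pr(X_n=2,Y_n=1,\text{ switch}).\tag{5}$$

*For the greedy policy this equals $\mathrm E\big[\mathbf 1\{X_n=2\}\,\psi(y(n))\big]$, where $\psi(y)=\min\{ay_3,by_1\}$.*

*Proof.* The two events in (5) are the only ones on which the policy selects the user in the worse state, and they cost $a$ and $b$ respectively. Given a history ending in $F_2$, keeping costs $ay_3$ and switching costs $by_1$. The greedy policy takes the smaller cost. □

**Proposition 4.** *In every system,*

$$L\le\min\{a\pi_2\pi_3,\ 2b\pi_1\pi_2\}.\tag{6}$$

*In a type I system,*

$$L=a\left[\pi_2\pi_3-\frac{\pi_1(\pi_3p_{12}-\pi_2p_{13})}{1-p_{22}p_{33}+p_{23}p_{32}}\right].\tag{7}$$

*For a matrix with positive entries, (7) holds even without the assumption $p_{12}\ge p_{32}$.*

The proof is in Appendix B. Formula (7) gives the exact sum reward of the type I round robin, for which [4, Proposition 7] gives a lower bound.

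The bound (6) is too weak for some type II systems. In such a system the greedy policy eventually leaves a user that keeps reporting $F_2$, and so obtains fresh information about the other user. The next result accounts for the value of that information.

**Proposition 5.** *Suppose that $b>0$, $a\pi_3>bv$ and $u\ge1/3$. Put $\theta=\max\{1/3,\ 1/(4u)\}$. Then*

$$L\le\max\Big\{u\big[(1-\theta)bv+\theta a\pi_3\big],\ \ b\pi_1(1-\pi_1)(1-\pi_3)\Big\}.\tag{8}$$

The proof is in Appendix C. It charges the loss to the slots in which both channels are in state 2. These have frequency $u^2$ under every policy. The loss may exceed its allowance while the record of the waiting user grows old, but the slots that follow a switch on $F_2$ repay the excess in expectation.

## 5 A Bound on the Sum Reward of the Greedy Policy

Let $c=(2-\sqrt2)/4$. Note that $c>1/7$, and that for every real $x$,

$$c(1+2x-x^2)-x(1-x)=(1-c)\big(x+1-\sqrt2\big)^2\ge0.\tag{9}$$

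**Theorem 6.** *Every two-user system satisfying the assumptions of Section 2 has*

$$\frac{2+\sqrt2}{4}\,S_{UB}\ \le\ \hat\eta\ \le\ C\ \le\ S_{UB}.$$

*Proof.* We must show that $L\le cS_{UB}$. If $b=0$, then $L=0$ by (6). Otherwise scale the rewards so that $b=1$, and put $w=a\pi_3$. By (3),

$$S_{UB}\ge1-\pi_1^2+w(2-\pi_3).\tag{10}$$

Since $v=\pi_1+\pi_3$, we also have

$$1-\pi_1^2+v(2-\pi_3)\ge1+2v-v^2.\tag{11}$$

*Case 1: $w\le v$.* This case contains all type I systems. By (10) and (11), $S_{UB}\ge(w/v)(1+2v-v^2)$. Then (9) and (6) give $cS_{UB}\ge wu\ge L$.

*Case 2: $u\le1/3$ or $\pi_3\ge1/4$.* By (6), $1\ge L/(2\pi_1u)$ and $w\ge L/u$. Substituting in (10) and using $2-\pi_3=1+u+\pi_1$, we get

$$S_{UB}\ge\frac Lu\left[u+1+\frac{1+\pi_1^2}{2\pi_1}\right].$$

We claim that the bracket is at least $7u$. If $u\le1/3$, this holds because the last fraction is at least 1. If $\pi_3\ge1/4$, then $6u\le\frac92-6\pi_1$, and the claim follows from $\frac1{2\pi_1}+\frac{13\pi_1}2\ge\sqrt{13}>\frac72$. Hence $L\le S_{UB}/7\le cS_{UB}$.

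*Case 3: $w>v$, $u>1/3$ and $\pi_3<1/4$.* Proposition 5 applies. By (9), (10) and $w>\pi_1$, the second term in (8) satisfies

$$\pi_1(1-\pi_1)(1-\pi_3)\le c(1+2\pi_1-\pi_1^2)(1-\pi_3)\le c\big[1-\pi_1^2+\pi_1(2-\pi_3)\big]\le cS_{UB}.$$

The first term is $uv+u\theta\Delta$, where $\Delta=w-v$. Since $c(2-\pi_3)>1/4$, relations (9)–(11) give

$$cS_{UB}\ge uv+\Delta/4+(1-c)\big(v+1-\sqrt2\big)^2.\tag{12}$$

If $u\le3/4$, then $u\theta=1/4$ and we are done.

If $u>3/4$, then $\theta=1/3$ and $v<1/4$. The last term of (12) then exceeds $0.02$, while $v(u-\frac34)=v(\frac14-v)\le\frac1{64}$. Thus

$$cS_{UB}\ge uv+\Delta/4+v\big(u-\tfrac34\big).$$

For $\Delta\le3v$, the right side is at least $uv+u\Delta/3$, as required. For $\Delta>3v$, it is at least $2uv$, and $2uv\ge L$ by (6). □

## 6 On the Tightness of the Bound

To compare the greedy policy with the true capacity, we first show that the genie-aided bound is nearly achievable on slowly varying channels.

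**Lemma 7.** *Suppose that $0\le r_1\le r_2\le r_3\le1$ and that $p_{ii}\ge1-\varepsilon$ for all $i$. Then, whether or not (1) holds, $C\ge S_{UB}-2\varepsilon T-1/T$ for every integer $T\ge1$.*

*Proof.* Keep after $F_3$ and switch after $F_1$. After $F_2$, switch exactly when the slot index is a multiple of $T$. The second term of (5) then has time average at most $1/T$.

For $n\ge T$, let $n_0\le n$ be the latest multiple of $T$. Suppose the two states in slot $n$ are 2 and 3, and neither channel has changed since slot $n_0$. Then the user in state 3 was selected at the end of slot $n_0$ and has been kept since. So the first event in (5) requires a change of state between $n_0$ and $n$, which has probability at most $2\varepsilon T$. □

Taking $T=\lceil\varepsilon^{-1/2}\rceil$ shows that $S_{UB}-C\to0$ as $\varepsilon\to0$, uniformly over such systems.

**Theorem 8.** *Over the systems of Section 2,*

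$$\inf\frac{\hat\eta}{C}=\inf\frac{\hat\eta}{S_{UB}}=\frac{2+\sqrt2}{4}.$$

*Both infima are unchanged if they are restricted to type I systems, or to type II systems.*

*Proof.* Theorem 6 gives the lower bound. For the upper bound, let $s=\sqrt2-1$, take small $\varepsilon,\tau>0$, and set

$$\pi=(s,\ 1-s-\tau,\ \tau),\qquad P=(1-\varepsilon)I+\varepsilon\mathbf 1\pi,\qquad\alpha=(0,\alpha_2,1)^T,\tag{13}$$

where $\mathbf 1$ is the all-ones column. This matrix satisfies (1), and $a=(1-\varepsilon)(1-\alpha_2)$, $b=(1-\varepsilon)\alpha_2$. The system is of type I exactly when $\alpha_2\ge\alpha^*=\tau/(s+\tau)$.

*Type I.* Since $\pi_3p_{12}=\pi_2p_{13}$, formula (7) gives $L=a\pi_2\pi_3$. Take $\alpha_2=\alpha^*$, so that $a\pi_3=bs$. As $\varepsilon\to0$, we have $r_1\to0$, and $C/S_{UB}\to1$ by Lemma 7. Moreover,

$$\frac L{S_{UB}}\longrightarrow\frac{s(1-s-\tau)}{1-s^2+s(2-\tau)}.$$

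By (9), this tends to $c$ as $\tau\to0$.

*Type II.* Fix $\varepsilon$, $\tau$ and an integer $k$. At $\alpha_2=\alpha^*$, the belief $y=\mathbf e_1P^l$ has $ay_3-by_1=-b(1-\varepsilon)^l<0$. So for $\alpha_2<\alpha^*$ sufficiently close to $\alpha^*$, the greedy policy keeps after $F_2$ on every record $(1,l)$ with $l\le k$.

Let $n>k$. With probability at least $1-(1-\varepsilon^2s^2)^k$, both channels are in state 1 in one of the slots $n-k,\ldots,n-1$. From the first such slot through slot $n$, the greedy policy keeps after every $F_2$. During this time $(X,Y)$ follows the same Markov chain, started at $(1,1)$, as under the type I round robin. Under that round robin, $\Pr(X_n=2,Y_n=3)=\pi_2\pi_3$ for all $n$, by (16) in Appendix B. Hence (5) gives

$$L\ge a\big[\pi_2\pi_3-(1-\varepsilon^2s^2)^k\big].$$

Let $\alpha_2\uparrow\alpha^*$ and then $k\to\infty$. This recovers the type I loss, and the remaining limits are the same as before. □

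The loss is not caused by tie-breaking. For $\alpha_2$ slightly above $\alpha^*$, every greedy comparison after the first slot is strict, and $L=a\pi_2\pi_3$ still holds. The policy stays with a user in state 2 and misses the other user's rare but valuable visits to state 3.

A round robin rule keeps its user exactly when the reported state lies in a fixed set. No choice of this set avoids the loss, even if the rule is given unlimited memory.

**Proposition 9.** *Consider a type I system of the form (13), and fix $K\subseteq\{1,2,3\}$. Any scheduler whose only feedback is the bit $\mathbf 1\{X_n\in K\}$ has sum reward at most $\hat\eta$.*

*Proof.* Reveal the bits of both users after each slot. Given its bit history, a user's current state is distributed as $\pi$ conditioned on the current class, which is $K$ or its complement. This follows by induction, because a transition either preserves the state or redraws it from $\pi$.

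Let $\mu=\pi r$. The best decision selects a user from the class with the larger mean of $r$ whenever possible, and earns

$$\mu+\Big|\sum_{i\in K}\pi_i(r_i-\mu)\Big|.$$

Since $r_1\le\mu\le r_2$, this is at most $\mu+\pi_1(\mu-r_1)=S_{UB}-a\pi_2\pi_3=\hat\eta$. □

The assumption $p_{32}\le p_{12}$ is introduced in [4] on physical grounds. It does not follow from stochastic monotonicity, and Theorem 6 fails without it.

**Proposition 10.** *There are positive matrices satisfying $p_{22}\ge p_{32}$ and every inequality in (1) except $p_{12}\ge p_{32}$, together with ordered rewards, for which $\hat\eta/C$ is arbitrarily close to $11/14$.*

*Proof.* Fix $h>1$. For small $\varepsilon,\tau>0$, take

$$p_{12}=p_{21}=p_{31}=\varepsilon,\qquad p_{32}=h\varepsilon,\qquad p_{13}=p_{23}=\tau\varepsilon.$$

Then $\pi_1=1/(2+\tau)$ and $\pi_3=\tau/(1+h+\tau)$. Let $\alpha=(0,\pi_3/\pi_1,1)^T$. As $\varepsilon\to0$, we have $a\to1-\alpha_2$ and $b\to\alpha_2$, so the type I condition eventually holds. Lemma 7 gives $C/S_{UB}\to1$, and (7) gives

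$$L\longrightarrow(1-\alpha_2)\left[\pi_2\pi_3-\frac{\pi_1(\pi_3-\pi_2\tau)}{2+h+\tau}\right].$$

Now let $\tau\to0$. Then $L/\pi_3\to\frac{3(h+1)}{4(h+2)}$ and $S_{UB}/\pi_3\to\frac72$. The quotient of these limits tends to $3/14$ as $h\to\infty$. □

## 7 Conclusion

In the ordered two-user, three-state downlink, the worst-case loss of the greedy policy is exactly $(2-\sqrt2)/4$ of capacity, or about $14.6\%$. The same value holds against the genie-aided system and within each system type. The proof also places the capacity within a factor $4-2\sqrt2$ of the genie-aided bound. We do not claim that this last factor is sharp, since in our examples the capacity approaches that bound. We have not determined the worst case for more users, for more states, or without the assumption $p_{32}\le p_{12}$.

## A Proof of Lemma 1 and Lemma 2

Put $\kappa=p_{12}-p_{32}\ge0$. For every probability vector $y$, we have $(yP)_2=\lambda y_2+p_{12}(1-y_3)+p_{32}y_3$. Subtracting the same identity for $\pi$ gives

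$$(yP)_2-u=\lambda(y_2-u)+\kappa(\pi_3-y_3).\tag{14}$$

Also, $p_{33}-p_{23}=\lambda+\kappa+p_{21}-p_{31}\ge\lambda$, and so

$$(yP)_3-\lambda y_3=p_{13}+(p_{23}-p_{13})(1-y_1)+(\kappa+p_{21}-p_{31})y_3.\tag{15}$$

*Lemma 1.* Since $\mathbf e_1\preceq\mathbf e_1P$, the vectors $y^{(l)}$ increase to $\pi$. Thus $y_3^{(l)}\le\pi_3$, and induction in (14) gives $y_2^{(l)}\ge u(1-\lambda^l)$.

By (15), $s_l=y_3^{(l+1)}-\lambda y_3^{(l)}$ is nondecreasing for $l\ge0$. The number $\rho_l=(1-\lambda)y_3^{(l)}/(1-\lambda^l)$ is a weighted average of $s_0,\ldots,s_{l-1}$, so $\rho_l\le s_l$. As $\rho_{l+1}$ is a weighted average of $\rho_l$ and $s_l$, we obtain $\rho_{l+1}\ge\rho_l$.

*Lemma 2(c).* Applying (14) once and twice to $\mathbf e_2$ gives

$$p_{22}=p+\kappa\pi_3,\qquad 1-(P^2)_{22}=v(1-\lambda^2)+\kappa\big(p_{23}-(1+\lambda)\pi_3\big).$$

Stationarity gives $up_{23}\le\pi_3(1-p_{33})\le\pi_3(1-\lambda)$. If $u\ge1/3$, then $p/u\le1+2\lambda$, and so $p\,p_{23}\le\pi_3(1-\lambda)(1+2\lambda)\le\pi_3(1+\lambda)$. Using $1-p=v(1-\lambda)$, we conclude that

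$$p\big(1-(P^2)_{22}\big)\le pv(1-\lambda^2)+\kappa\pi_3(1+\lambda)(1-p)=p_{22}\,v(1-\lambda^2).$$

*Lemma 2(a) and (b).* Let $\nu=(p_{22}-u)/v\in[0,1)$. The vector $\nu\mathbf e_2+(1-\nu)\pi$ has the same middle entry as $\mathbf e_2P$, and its outer entries are in the ratio $\pi_1:\pi_3$. It therefore lies above $\mathbf e_2P$ in case (a) and below it in case (b). By induction,

$$\mathbf e_2P^l\preceq\nu^l\mathbf e_2+(1-\nu^l)\pi$$

in case (a), and the reverse relation holds in case (b).

In case (a), it follows that $y_3\le\pi_3$ for all $l\ge0$. Induction in (14) gives the claim.

In case (b), it follows that $y_1\le\pi_1$. To bound $y_2$, put $t=\pi_3/(1-\pi_1)$. If $y_3\le t$, then

$$(yP)_3\le p_{23}(1-t)+p_{33}t=\frac{\pi_2p_{23}+\pi_3p_{33}}{1-\pi_1}\le t.$$

So $y_3\le t$ for all $l\ge0$. With $\gamma=(1-t)/(1-\pi_3)\le1$, we get

$$(yP)_2-\lambda y_2\ge p_{12}(1-t)+p_{32}t\ge\gamma\big[p_{12}(1-\pi_3)+p_{32}\pi_3\big]=\gamma(1-\lambda)u.$$

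By induction $y_2\ge\gamma u$, which is the stated bound. □

## B Proof of Proposition 4

By Lemma 3 and (4), the loss in slot $n+1$ is at most $b\Pr(X_n=2,Y_n=1)\le2b\pi_1\pi_2$. It is also at most $az_n$, where $z_n=\Pr(X_n=2,Y_n=3)$. We derive a recursion for $D_n=\pi_2\pi_3-z_n$ from the symmetry between the users, in the spirit of [4, Appendix D].

Let $\sigma_j=\Pr(X_n=2,Y_n=j,\text{ switch})$. Let $M_{ij}$ be the probability that, in slot $n$, the user selected for slot $n+1$ is in state $i$ and the other user is in state $j$. Then

$$M_{ij}+M_{ji}=2\pi_i\pi_j,\qquad M_{13}=0,\qquad M_{12}=\sigma_1,\qquad M_{23}=z_n-\sigma_3.$$

Put $m_{ij}=p_{i2}p_{j3}-p_{j2}p_{i3}$. Since $z_{n+1}=\sum_{i,j}M_{ij}p_{i2}p_{j3}$, we have $D_{n+1}=\sum_{i<j}(\pi_i\pi_j-M_{ij})m_{ij}$. Stationarity gives $\pi_2m_{12}+\pi_3m_{13}=\pi_3p_{12}-\pi_2p_{13}$. Hence

$$D_{n+1}=\pi_1(\pi_3p_{12}-\pi_2p_{13})+m_{23}D_n+(m_{23}\sigma_3-m_{12}\sigma_1),\qquad D_1=0.\tag{16}$$

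In a type I system, $\sigma_1=\sigma_3=0$ and the loss is exactly $az_n$. Since $|m_{23}|<1$, letting $n\to\infty$ in (16) proves (7). This argument uses only $\mathbf e_1P^l\preceq\pi$ and $|m_{23}|<1$, so it also covers positive matrices with $p_{32}>p_{12}$.

To finish the proof of (6), we show by induction that $D_n\ge0$ in every system. Lemma 1 with $l=1$ gives $p_{13}/\pi_3\le1-\lambda\le p_{12}/\pi_2$, so the first term of (16) is nonnegative. By (1),

$$m_{23}\ge p_{22}(p_{33}-p_{23})\ge0,\qquad m_{12}\le p_{22}(p_{23}-p_{13}).$$

Together with (2), these give

$$bm_{23}-am_{12}\ge p_{22}(\alpha_2-\alpha_1)\big[(p_{11}-p_{21})(p_{33}-p_{23})-(p_{23}-p_{13})(p_{21}-p_{31})\big].$$

The bracket is nonnegative, because $p_{11}-p_{21}=p_{23}-p_{13}+\lambda$ and $p_{33}-p_{23}\ge p_{21}-p_{31}$.

If $a=0$, the greedy policy never switches after $F_2$, so the last term of (16) vanishes. If $a>0$, the greedy rule gives $a\sigma_3\ge b\sigma_1$, and therefore $am_{23}\sigma_3\ge bm_{23}\sigma_1\ge am_{12}\sigma_1$. In both cases the last term of (16) is nonnegative, which completes the induction. □

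## C Proof of Proposition 5

We use a potential function, a standard device that is applied to restless bandits in [9]. Scale the rewards so that $b=1$. Put

$$\Delta=a\pi_3-v>0,\qquad x_l=\lambda^l,\qquad d_l=\frac{x_l}{1-x_l}\quad(l\ge1),\qquad d_0=\infty.$$

For $N\ge1$ and $\delta\ge0$, define

$$\Sigma_N=\sum_{l=1}^Np^{\,l-N-1}(1-x_l),$$

$$\Omega_0(\delta)=\frac{\theta u\delta}{v(1-\lambda^2)}+\frac{v\lambda}{1-p\lambda},\qquad\Omega(\delta)=\frac{\theta p\delta}{v(1-\lambda^2)}+\frac{v\lambda}{1-p\lambda}.$$

Thus $\Omega(\delta)-\Omega_0(\delta)=\theta\lambda\delta/(1-\lambda^2)\ge0$. The following inequality is proved in Appendix D.

**Lemma 11.** *Let $u\ge1/3$ and let $\theta$ be as in Proposition 5. If $N\ge1$ and $0\le\delta\le d_N$, then*

$$(1-\theta)\delta\,\Sigma_N\le(1-x_{N+1})\,\Omega_0(\delta).$$

**Step 1: the excess loss.** By Lemma 1 and $a\pi_3>\pi_1$, there is a finite $k\ge0$ such that, after $F_2$, the greedy policy keeps on record $(1,l)$ exactly when $l\le k$. Set

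$$\delta=\min\{\Delta,d_k\},\qquad\beta=\max\Big\{v+\theta\delta,\ \frac{\pi_1(1-\pi_1)(1-\pi_3)}u\Big\},\qquad g(y)=\psi(y)-\frac{\beta y_2}u.$$

By (4), $\mathrm E[\mathbf 1\{X_n=2\}\,y_2(n)]=u^2$. So by Lemma 3, the loss in slot $n+1$ is

$$u\beta+\mathrm E\big[\mathbf 1\{X_n=2\}\,g(y(n))\big].$$

Since $u\beta$ is at most the right side of (8), it suffices to show that the partial sums of the last term are bounded above.

We construct a bounded function $V\ge0$ on records such that, whenever $X_n=2$ and the waiting user has record $R$ and belief $y$,

$$g(y)+V(R)\le\Pr(X_{n+1}=2\mid\text{history})\,V(R'),\tag{17}$$

where $R'$ is the next record. After a keep, the probability in (17) is $p_{22}$ and the record ages by one slot. After a switch, the probability is $(yP)_2$ and $R'=(2,1)$.

Given such a function, let $V_n$ be $V$ of the current record if $X_n=2$, and let $V_n=0$ otherwise. Then (17) and $V\ge0$ give

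$$\mathrm E\big[\mathbf 1\{X_n=2\}\,g(y(n))\big]\le\mathrm E[V_{n+1}]-\mathrm E[V_n].$$

The partial sums are then at most $\sup V$, as needed. Below we write $\Omega=\Omega(\delta)$ and always take $V(2,1)=\Omega/u$.

**Step 2: records $(1,l)$.** Let $y^{(l)}=\mathbf e_1P^l$. Lemma 1 gives

$$y_1^{(l)}\le1-y_2^{(l)}\le(v+d_l)(1-x_l),\qquad ay_3^{(l)}\le(v+\Delta)(1-x_l).$$

For $l\le k$, Lemma 1 and the decision to keep at age $k$ give

$$\frac{ay_3^{(l)}}{1-x_l}\le\frac{ay_3^{(k)}}{1-x_k}\le\frac{y_1^{(k)}}{1-x_k}\le v+d_k.$$

For $l>k$, we have $d_l\le d_k$. So $\psi(y^{(l)})\le(v+\min\{\delta,d_l\})(1-x_l)$ for every $l$. Since $y_2^{(l)}/u\ge1-x_l$, it follows that

$$g(y^{(l)})\le g_l:=\big(\min\{\delta,d_l\}-\theta\delta\big)(1-x_l).$$

Define

$$V(1,l)=\begin{cases}(1-x_{l+1})\Omega-g_l,&k<l\le\infty,\\ pV(1,l+1)-g_l,&1\le l\le k.\end{cases}$$

These values are bounded. If they are nonnegative, then (17) holds on these records, because $y_2^{(l+1)}\ge u(1-x_{l+1})$ and $p_{22}\ge p$.

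**Step 3: nonnegativity.** Clearly $V(1,\infty)\ge0$. For finite $l>k$, put $\delta'=\min\{\delta,d_l\}$. Lemma 11 gives

$$g_l\le(1-\theta)\delta'(1-x_l)\le(1-\theta)\delta'\,\Sigma_l\le(1-x_{l+1})\Omega,$$

so $V(1,l)\ge0$.

Now suppose $k\ge1$. For $l\le k$ we have $g_l=(1-\theta)\delta(1-x_l)\ge0$ and $pV(1,l+1)=V(1,l)+g_l$. It therefore suffices to prove $V(1,1)\ge0$. Unrolling the recursion, this is

$$(1-\theta)\delta\,\Sigma_k+g_{k+1}\le(1-x_{k+2})\,\Omega(\delta).\tag{18}$$

Regard $\delta$ as a variable in $[0,d_k]$. Both sides of (18) are affine on $[d_{k+1},d_k]$. So we need only check the interval $[0,d_{k+1}]$ and the point $d_k$.

On $[0,d_{k+1}]$, the left side equals $(1-\theta)\delta\,p\,\Sigma_{k+1}$, and Lemma 11 with $N=k+1$ applies.

At $\delta=d_k$, we use $d_{k+1}\le\lambda d_k$ to obtain

$$g_{k+1}\le(\lambda-\theta)\delta(1-x_{k+1})\le\frac{\theta\lambda\delta}{1-\lambda^2}(1-x_{k+1}).\tag{19}$$

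The second inequality follows from $\lambda-\lambda^3\le\theta(1+\lambda-\lambda^2)$. This holds because $\theta\ge1/3$ and

$$3\lambda^3-\lambda^2-2\lambda+1=3\lambda\big(\lambda-\tfrac12\big)^2+2\big(\lambda-\tfrac{11}{16}\big)^2+\tfrac7{128}>0.$$

Adding (19) to Lemma 11 with $N=k$ bounds the left side of (18) by $(1-x_{k+1})\Omega(\delta)$. This proves (18).

**Step 4: records $(2,l)$ when $\pi_1p_{23}\le\pi_3p_{21}$.** Write $x=x_l\le\lambda$ and $y=\mathbf e_2P^l$. Lemma 2(a) gives $y_2\ge u+vx$, and so $\psi(y)\le y_1\le v(1-x)$. Therefore

$$-u\,g(y)\ge vx+\theta\delta(u+vx).\tag{20}$$

Define

$$V(2,l)=\frac1u\left[\frac{\theta\delta(u+vx)}{v(1-\lambda^2)}+\frac{vx}{1-p\lambda}\right].$$

This is bounded and nonnegative, and $V(2,1)=\Omega/u$.

After a keep, the right side of (17) is $p_{22}V(2,l+1)$. After a switch, it is at least $(u+v\lambda x)\Omega/u$. Both are at least $pV(2,l+1)$, the second because $u+v\lambda x\ge px$. Moreover,

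$$u\big[V(2,l)-pV(2,l+1)\big]=vx+\theta\delta\,\frac{u+vx-p(u+v\lambda x)}{v(1-\lambda^2)}\le vx+\theta\delta(u+vx),$$

where the inequality follows from

$$p(u+v\lambda x)-(u+v\lambda^2)(u+vx)=uv(1-\lambda)(\lambda-x)\ge0.$$

Together with (20), this proves (17) for either action.

**Step 5: records $(2,l)$ when $\pi_1p_{23}>\pi_3p_{21}$.** For $l\ge2$, set $V(2,l)=0$. Lemma 2(b) and the choice of $\beta$ give $\psi(y)\le\pi_1\le\beta y_2/u$. Hence $g(y)\le0$, and (17) holds.

For $l=1$ we have $ap_{23}>a\pi_3p_{21}/\pi_1\ge p_{21}$, so the greedy policy switches. Then (17) reads

$$\big(1-(P^2)_{22}\big)\Omega\le-u\,g(\mathbf e_2P).$$

By Lemma 2(c) and $(P^2)_{22}\ge p_{22}^2\ge p\lambda$, the left side is at most $\theta\delta p_{22}+v\lambda$. The right side is at least

$$(v+\theta\delta)p_{22}-u(1-p_{22})=\theta\delta p_{22}+p_{22}-u\ge\theta\delta p_{22}+v\lambda.$$

Thus (17) holds on every record, and the proposition follows. □

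## D Proof of Lemma 11

If $\lambda=0$, then $\delta=0$ and there is nothing to prove. Assume $\lambda>0$. Put $\bar\theta=1-\theta$ and $q=u/p\le1$. The definition of $\theta$ gives $\theta u\ge1/4$ and $0<\bar\theta\le\min\{u,2/3\}$. We first show that

$$\bar\theta^2q^2+\bar\theta\,\frac\lambda{1+\lambda}\le up.\tag{21}$$

For $1/3\le u\le2/3$, it suffices to treat $\bar\theta=u$. In this range $3uv\ge\max\{u,v\}$, so $3uv(1+\lambda)\ge p$. Hence

$$p-uq^2=p(1-q^3)=v\lambda(1+q+q^2)\ge3qv\lambda\ge\frac\lambda{1+\lambda},$$

which is (21).

For $u\ge2/3$, it suffices to treat $\bar\theta=2/3$. Fix $\lambda$ and write $p=\lambda+u(1-\lambda)$. The derivative of $up-\frac49q^2$ with respect to $u$ is

$$\lambda+2u(1-\lambda)-\frac{8u\lambda}{9p^3}\ge1-\frac89>0,$$

where we used $u\le p$ and $p^2\ge(1+\lambda)^2/4\ge\lambda$. So this case follows from the case $u=2/3$, and (21) is proved.

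Next fix an integer $j\ge0$. The function $x\mapsto x^{1-j}$ is convex on $(0,\infty)$, so $p^{1-j}\le u+v\lambda^{1-j}$. By the arithmetic–geometric mean inequality,

$$\frac{\bar\theta u}{p^2}\le\frac{\lambda^j}{4v(1+\lambda)}+v\lambda^{-j}\,\frac{\bar\theta^2u^2(1+\lambda)}{p^4}.$$

Combining these two bounds gives

$$\begin{aligned}\bar\theta\,p^{-j-1}&\le\frac{\lambda^j}{4v(1+\lambda)}+v\lambda^{-j}\,\frac{1+\lambda}{p^2}\Big[\bar\theta^2q^2+\bar\theta\,\frac\lambda{1+\lambda}\Big]\\&\le\frac{\theta u\,\lambda^j}{v(1+\lambda)}+\frac{v(1+\lambda)}{1+v\lambda}\,\lambda^{-j}.\end{aligned}\tag{22}$$

The last step uses (21), $\theta u\ge1/4$ and $u/p\le1/(1+v\lambda)$.

Set $j=N-l$, multiply (22) by $\delta(1-x_l)$, and sum over $1\le l\le N$. The two sums that arise satisfy

$$\sum_{l=1}^N\lambda^{N-l}(1-x_l)\le\frac{1-x_{N+1}}{1-\lambda},\qquad\sum_{l=1}^N\lambda^{l-N}(1-x_l)=\frac{\lambda(1-x_{N+1})}{d_N(1-\lambda^2)}.$$

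Since $\delta\le d_N$ and $(1-\lambda)(1+v\lambda)=1-p\lambda$, we obtain $\bar\theta\delta\,\Sigma_N\le(1-x_{N+1})\,\Omega_0(\delta)$. □
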